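# An Elementary Consistency Proof for Least-Squares Estimation of a Bounded Tumor Growth Function with a Consistently Estimated Onset Distribution

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a tumor is found by screening, its onset time is known only to lie in an interval. Cheng, Zhang & Lu (2013) estimated the mean growth curve from such data by least squares and used empirical process theory to establish consistency over a bounded class of nondecreasing functions. We give a short elementary proof of their theorem. Like the original, it takes as input the uniform strong consistency of the estimated onset distribution. The only other probabilistic result it needs is the strong law of large numbers for real random variables. The proof yields almost sure convergence for any onset distribution with a density, without a lower bound on that density or on the lengths of the censoring intervals. An example shows that the input on the onset distribution, which the original paper uses but does not list among its numbered conditions, cannot simply be omitted.

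*Some key words:* interval censoring; nonparametric least squares; Scheffé's lemma; strong consistency; tumor growth.

## 1. INTRODUCTION

A tumor growth function gives the expected size of a tumor in terms of its age. In screening studies the age is not observed, because the tumor begins between two examinations. Albert & Shih (2003) handled this difficulty with a parametric joint model for onset and growth. Cheng et al. (2013) proposed a nonparametric method in two stages: the onset distribution is estimated by maximum likelihood, and a nondecreasing growth function is then fitted by least squares. Related developments appear in Cheng (2012) and Zhang et al. (2016); Cui (2022, §7·3) gives a brief review.

The main theorem of Cheng et al. (2013) states that the fitted function is consistent in a generalised $L_2$ distance. Their proof starts from the bracketing entropy bound for monotone functions (van der Vaart & Wellner, 1996, Theorem 2·7·5), builds brackets for a data-dependent class of squared losses, and applies a Glivenko–Cantelli theorem. For the first stage it quotes uniform strong consistency from Groeneboom & Wellner (1992). Our comparisons are with this proof, the only one we have examined.

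We keep the same first-stage input and remove the empirical process theory. When the onset distribution is known and has a density, the least-squares criterion is a quadratic form in the growth function. Its coefficients are two nonnegative sample averages that do not involve the growth function. They converge pointwise by the law of large numbers, hence in $L_1$ by Scheffé's lemma, and this controls all functions in a bounded class at once. Monotonicity is then needed only to substitute the estimated onset distribution for the true one.

The ingredients are classical. Cheng et al. (2013, §2) themselves use a finite-dimensional quadratic form to compute the estimator. Our two averages are the empirical second-moment kernels familiar from functional linear regression; see, for example, Cardot et al. (2007). The application of the lemma of Scheffé (1947) to random functions through Fubini's theorem is known from density estimation (Glick, 1974). The reduction of consistency to uniform convergence of the criterion is standard (van der Vaart, 1998, Theorem 5·7). Our contribution is to show that these tools suffice for the present problem.

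Section 2 recalls the estimator and Section 3 states the theorem. Section 4 examines the first-stage input, and Section 5 compares the two arguments. The complete proof is in the Appendix and does not depend on Sections 4 and 5.

## 2. THE NONPARAMETRIC LEAST-SQUARES ESTIMATOR

The onset time $T$ has distribution function $F_0$ and lies in an observed interval $J=(L,R]$. The tumor size $Y\ge0$ is measured at a finite time $O\ge R$. The data are $n$ independent copies of $D=(L,R,O,Y)$. We write $P$ for expectation under the law of $D$, $\mathbb P_n$ for the sample average, and $F(I)$ for the mass that a distribution function $F$ gives to an interval $I$.

For a growth function $G$ and a distribution function $F$ with $F(J)>0$, the predicted size is

$$
H_{G,F}=\frac1{F(J)}\int_J G(O-t)\,dF(t).
$$

We abbreviate $H_{G,F_0}$ to $H_G$. In the model of Cheng et al. (2013), the true growth function $G_0$ satisfies

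$$
E(Y\mid L,R,O)=H_{G_0}. \tag{1}
$$

The first stage computes the nonparametric maximum likelihood estimator (NPMLE) $\hat F$, which maximises $\prod_{i=1}^n F(J_i)$. The maximum is positive, so $\hat F(J_i)>0$ for every $i$. The nonparametric least-squares estimator (NPLSE) over a class $\mathcal G$ is any

$$
\hat G_n\in\arg\min_{G\in\mathcal G}\ \mathbb P_n\,(Y-H_{G,\hat F})^2. \tag{2}
$$

## 3. CONSISTENCY OF THE ESTIMATOR

We work under three conditions.

*Condition A.* The distribution $F_0$ has a density $f_0$, and $F_0(J)>0$ almost surely.

*Condition B.* There are $\nu_0<\infty$ and $\tau\le\infty$ such that $O-L\le\tau$ almost surely and $\mathcal G$ is a class of nondecreasing functions from $[0,\tau)$ to $[0,\nu_0]$ containing $G_0$.

*Condition C.* Almost surely, $\delta_n=\sup_t|\hat F(t)-F_0(t)|\to0$.

*Remark.* The numbered conditions of Cheng et al. (2013) are the following.

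1. The interval $J$ lies in a fixed bounded interval $(L_0,R_0]$, and $R-L>\mu_0>0$ almost surely.
2. The density satisfies $f_0\ge\kappa_0>0$ on $(L_0,R_0]$.
3. The class $\mathcal G$ is bounded by $\nu_0$ over the duration $\tau$ of the study.

The first two imply Condition A, since they give $F_0(J)\ge\kappa_0\mu_0$. The third gives Condition B. Condition C is the property of the NPMLE that those authors quote from Groeneboom & Wellner (1992), both in the remark preceding their theorem and in its proof. We therefore assume nothing beyond what they use. We display it as a condition because it depends on the screening design; see Section 4.

The error is measured in the distance used by Cheng et al. (2013), which in our notation is

$$
d(G_1,G_2)=\{P(H_{G_1}-H_{G_2})^2\}^{1/2}.
$$

**THEOREM 1.** *Under model (1) and Conditions A–C, every sequence of estimators (2) satisfies $d(\hat G_n,G_0)\to0$ almost surely. In particular, $d(\hat G_n,G_0)\to_p0$.*

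See the Appendix for the proof.

## 4. THE FIRST-STAGE CONDITION

### 4·1. *Designs under which it holds*

Suppose that each subject is screened at times $U_1<\dots<U_K$, that the schedule is independent of $T$ with $EK<\infty$, and that $J$ is the cell of the resulting partition containing $T$. Let $\mu(B)$ be the expected number of screening times in a set $B$. Schick & Yu (2000) proved that the NPMLE then satisfies

$$
\int|\hat F-F_0|\,d\mu\to0\quad\text{almost surely}; \tag{3}
$$

see also van der Vaart & Wellner (2000).

Condition C follows if $F_0$ is continuous and $\mu$ gives positive mass to every open interval of positive $F_0$-mass. To see this, cut the time axis into $m$ intervals of $F_0$-mass $1/m$. If $\delta_n>3/m$, monotonicity forces $|\hat F-F_0|>1/m$ throughout the interior of one of them. By (3), this almost surely happens for only finitely many $n$.

For example, Conditions A and C hold for any onset density on $(0,R_0]$ when each subject has one screening at an independent uniform time in $(0,R_0)$ and a final screening at $R_0$.

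### 4·2. *Why it cannot be omitted*

Under the three numbered conditions of Cheng et al. (2013) alone, no estimator is consistent in every model, even when $O=R$.

Fix $p\in\{1/3,2/3\}$. Let $F_0$ spread the masses $1/2$, $p/2$ and $(1-p)/2$ uniformly over $(0,1]$, $(1,2]$ and $(2,3]$, respectively. Screen every subject at times 1 and 3, so that $J$ is $(0,1]$ or $(1,3]$, and take $O=R$. Let the size of a tumor of age $u$ be $Z\,1\{u\ge1\}$, where $Z$ is Bernoulli with mean $1-p$ and independent of $T$. Then $G_0(u)=(1-p)1\{u\ge1\}$ and (1) holds. The three numbered conditions hold with $(L_0,R_0]=(0,3]$, $\mu_0=1/2$, $\kappa_0=1/6$ and $\nu_0=1$.

For either value of $p$, the observation $D$ equals $(0,1,1,0)$, $(1,3,3,1)$ or $(1,3,3,0)$ with probabilities $1/2$, $1/9$ and $7/18$. Writing $\alpha=\int_0^1G$ and $\beta=\int_1^2G$, we have

$$
2\,d^2(G,G_0)=\alpha^2+\big[(1-p)\alpha+p\{\beta-(1-p)\}\big]^2 .
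$$

Consistency would therefore force $\int_1^2\hat G_n\to_p1-p$. This cannot hold for both values of $p$, because the data have the same law under both.

## 5. DISCUSSION

The simplification comes from the order of the two approximations. Cheng et al. (2013) compare the sample and population criteria at $\hat F$, which is random and discrete. We make that comparison at $F_0$, where the density supplies a fixed integral kernel and the scalar law of large numbers applies. We then replace $F_0$ by $\hat F$ inside the sample criterion by a deterministic inequality. No entropy bound, bracket, Glivenko–Cantelli theorem or compactness argument is needed, and neither is a second moment of $Y$.

The deterministic inequality also repairs a step in the original argument. There, $|\int_JG(O-t)\,d(\hat F-F_0)(t)|$ is bounded in expectation by a constant multiple of $|\hat F(J)-F_0(J)|$. Such a bound fails in general, because a signed measure can have total mass zero on $J$ without vanishing there. Inequality (A2) below uses the masses of all subintervals of $J$ instead.

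## APPENDIX: THE PROOF OF THEOREM 1

By (1) and Condition B, $PY\le\nu_0$. Drop the term $Y^2$ from the criterion, and put

$$
Q_n(G,F)=\mathbb P_n(H_{G,F}^2-2YH_{G,F}),\qquad Q(G)=P(H_G^2-2YH_G).
$$

Equation (1) gives $Q(G)-Q(G_0)=d^2(G,G_0)$, and (2) gives $Q_n(\hat G_n,\hat F)\le Q_n(G_0,\hat F)$. Hence

$$
d^2(\hat G_n,G_0)\le 2\sup_{G\in\mathcal G}|Q_n(G,F_0)-Q(G)|+2\sup_{G\in\mathcal G}|Q_n(G,\hat F)-Q_n(G,F_0)|. \tag{A1}
$$

We show that each supremum tends to zero almost surely.

**(a) The sampling error.** For each observation,

$$
k(u)=f_0(O-u)\,1\{O-u\in J\}/F_0(J)
$$

is a probability density on $[0,\tau)$, and $H_G=\int G(u)k(u)\,du$. Define the nonnegative functions

$$
a_n(u)=\mathbb P_n\{Yk(u)\},\qquad b_n(u,v)=\mathbb P_n\{k(u)k(v)\},
$$

and define $a$ and $b$ in the same way with $P$ in place of $\mathbb P_n$. By Fubini's theorem,

$$
Q_n(G,F_0)-Q(G)=\iint G(u)G(v)\,(b_n-b)(u,v)\,du\,dv-2\int G(u)\,(a_n-a)(u)\,du .
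$$

The first supremum in (A1) is therefore at most

$$
\nu_0^2\iint|b_n-b|+2\nu_0\int|a_n-a| .
$$

Since $\int a=PY<\infty$, the strong law gives $a_n(u)\to a(u)$ almost surely for almost every $u$. By Fubini's theorem, with probability one $a_n\to a$ almost everywhere. Also $\int a_n=\mathbb P_nY\to PY=\int a$ almost surely. Scheffé's argument now gives

$$
\int|a_n-a|=2\int(a-a_n)^++\int(a_n-a)\to0\quad\text{almost surely},
$$

by dominated convergence, because $0\le(a-a_n)^+\le a$. The same argument applies to $b_n$, for which $\iint b_n=\iint b=1$.

**(b) The error from estimating $F_0$.** Fix a sample point and $G\in\mathcal G$. Since $G$ is monotone, each set $I_y=\{t\in J:G(O-t)>y\}$ is an interval, possibly empty. For $F=F_0$ or $F=\hat F$,

$$
H_{G,F}=\int_0^{\nu_0}\frac{F(I_y)}{F(J)}\,dy .
$$

The masses that $\hat F$ and $F_0$ give to any interval differ by at most $2\delta_n$. Thus, with $r=\hat F(I_y)/\hat F(J)\in[0,1]$,

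$$
\left|r-\frac{F_0(I_y)}{F_0(J)}\right|
=\frac{\big|r\{F_0(J)-\hat F(J)\}+\hat F(I_y)-F_0(I_y)\big|}{F_0(J)}
\le\frac{4\delta_n}{F_0(J)} .
$$

The left side is also at most 1. Integrating over $y$ gives

$$
|H_{G,\hat F}-H_G|\le\nu_0\min\{1,\,4\delta_n/F_0(J)\}. \tag{A2}
$$

On $[0,\nu_0]$ the map $h\mapsto h^2-2Yh$ is Lipschitz with constant $2(\nu_0+Y)$. The second supremum in (A1) is therefore at most $\mathbb P_nw_{\delta_n}$, where

$$
w_\delta=2\nu_0(\nu_0+Y)\min\{1,\,4\delta/F_0(J)\}.
$$

Since $w_\delta$ is integrable and nondecreasing in $\delta$, Condition C and the strong law give, almost surely,

$$
\limsup_{n\to\infty}\mathbb P_nw_{\delta_n}\le Pw_{1/m}\qquad(m=1,2,\ldots).
$$

The right side tends to zero as $m\to\infty$ by dominated convergence, because $F_0(J)>0$ almost surely.

Both terms in (A1) thus tend to zero almost surely, which proves the theorem. ∎

## REFERENCES

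ALBERT, P. S. & SHIH, J. H. (2003). Modeling tumor growth with random onset. *Biometrics* **59**, 897–906.

CARDOT, H., MAS, A. & SARDA, P. (2007). CLT in functional linear regression models. *Probability Theory and Related Fields* **138**, 325–361.

CHENG, G. (2012). *The nonparametric least-squares method for estimating monotone functions with interval-censored observations*. Ph.D. thesis, University of Iowa.

CHENG, G., ZHANG, Y. & LU, L. (2013). A nonparametric least-squares estimation method for tumor growth function with interval-censored observation. Technical report, Department of Biostatistics, University of Iowa.

CUI, E. H. (2022). Gone with the record: a counting-process framework for event-history learning. arXiv:2210.07114.

GLICK, N. (1974). Consistency conditions for probability estimators and integrals of density estimators. *Utilitas Mathematica* **6**, 61–74.

GROENEBOOM, P. & WELLNER, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Basel: Birkhäuser.

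SCHEFFÉ, H. (1947). A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics* **18**, 434–438.

SCHICK, A. & YU, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. *Scandinavian Journal of Statistics* **27**, 45–55.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

VAN DER VAART, A. W. & WELLNER, J. A. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, Ed. E. Giné, D. M. Mason & J. A. Wellner, pp. 115–133. Boston: Birkhäuser.

ZHANG, Y., CHENG, G. & TU, W. (2016). Robust nonparametric estimation of monotone regression functions with interval-censored observations. *Biometrics* **72**, 720–730.
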